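# Catastrophic Overtraining in Batch Learning of Multilayer Perceptrons of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study batch gradient learning of a sigmoidal perceptron whose size is fixed while the number $N$ of training data tends to infinity. Overtraining is usually regarded as a vanishing effect in this limit. We prove that one redundant hidden unit can make it infinite. For a target that contains a threshold unit, and for an open set of initial weights, the generalization error first falls to $O(1/N)$ and then diverges at least like a power of the training time. The probability of this event is bounded away from zero as $N\to\infty$, and a network with seven parameters suffices. The divergence disappears if we stop early, or if we remove the redundant unit and start near the target.

## 1 Introduction

This paper asks how large *overtraining*, the increase of the generalization error during learning, can be when the data far outnumber the parameters.

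Amari et al. ([1]) show that it is asymptotically small in regular models. Fukumizu ([2]) points out that their theory does not cover *overrealizable* cases, in which the model has more hidden units than the target needs. He proves overtraining for linear networks, observes it in a perceptron with one input and two hidden units, and conjectures that redundancy changes the dynamics essentially. The errors in both theories are of order $1/N$. The global minimizer in an overrealizable perceptron can overfit by order $(\log N)/N$ ([3],[4]), which still vanishes.

Overfitting that does not vanish is known for networks large enough to interpolate the data ([5],[6]); the word *catastrophic* is taken from [5]. It is also predicted by dynamical mean field theory for wide networks in high dimension ([7]). For smaller networks, Holzmüller and Steinwart ([8]) prove that gradient descent can be inconsistent, but through underfitting at a bad local minimum. It is also known that the least squares problem may have no solution ([9]) and that weights may diverge during learning ([10]). The recent study [11] of overfitting in small perceptrons assumes bounded weights. To our knowledge, no previous result shows that gradient learning in a fixed network attains a vanishing squared error and then loses it, with a probability that persists as $N\to\infty$.

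We prove that this happens, already in the two-unit perceptron of [2], and that the loss is unbounded. The difference between regular and redundant models anticipated in [2] can therefore be the difference between vanishing and infinite overtraining.

## 2 Learning in three-layer perceptrons

We consider the network with one input, $H\ge2$ hidden units and one output,

$$f(x;\theta)=\sum_{j=1}^H w_j\,s(u_jx+\zeta_j)+\eta,\qquad s(z)=\frac1{1+e^{-z}}. \tag{1}$$

The training data are $N$ independent samples of $y=f(x)+\varepsilon$. The input has density $q$, and the noise $\varepsilon\sim N(0,\sigma^2)$ is independent of it, with $\sigma>0$ arbitrary. The empirical and generalization errors are

$$E_{emp}=\sum_i\big(y_i-f(x_i;\theta)\big)^2,\qquad E_{gen}=\int\big(f(x;\theta)-f(x)\big)^2q(x)\,dx .$$

All parameters are trained by continuous-time batch learning,

$$\dot\theta=-N^{-1}\nabla E_{emp}. \tag{2}$$

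Solutions exist for all $t\ge0$, because

$$|\theta(t)-\theta(0)|^2\le t\,\{E_{emp}(0)-E_{emp}(t)\}/N. \tag{3}$$

Let $g(x;\varphi)$ be the sum of $\eta$ and the units $3,\dots,H$. Our target has $H-1$ hidden units, one of which is a threshold unit:

$$f(x)=g(x;\varphi_0)+a\,1\{x>x_0\},\qquad a\ne0. \tag{4}$$

A model with $H-1$ units already approximates it arbitrarily well, so one unit of eq.(1) is redundant. We make two assumptions:

(a) $q$ is bounded, has bounded support, and is continuous at $x_0$ with $q_0:=q(x_0)>0$.

(b) The functions $\partial g(x;\varphi_0)/\partial\varphi_k$ are linearly independent.

Assumption (b) is automatic for $H=2$. In general it holds if no output weight or slope in $\varphi_0$ is zero and no two pairs $(u_j,\zeta_j)$ agree up to sign ([12]).

Write $\vartheta=(A,\varphi)$ and $\vartheta_0=(a,\varphi_0)$. The functions in (b) are analytic, so together with $1\{x>x_0\}$ they are independent in $L^2(q)$. Hence we can fix a closed ball $B$ centered at $\vartheta_0$ on which $|A-a|\le|a|/2$ and

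$$\vartheta\mapsto\int\big(g(x;\varphi)+A1\{x>x_0\}-f(x)\big)^2q\,dx$$

has a positive definite Hessian.

## 3 Learning curves – Main results –

**Theorem 1 (Catastrophic overtraining).** *Assume (a) and (b). There are a nonempty open set $\mathcal O$ of initial values and constants $p_0,\gamma,C>0$, all independent of $N$, with the following properties.*

*(i) Let $t_N=o(N^3)$. With probability tending to one, every trajectory starting in $\mathcal O$ satisfies*

$$E_{gen}(t)\le C(1+t)^{-1/3}\qquad(0\le t\le t_N).$$

*(ii) For every large $N$, with probability at least $p_0$, every trajectory starting in $\mathcal O$ satisfies $E_{gen}(t_*)\le C/N$ at some time $t_*\le CN^3$, and*

$$E_{gen}(t)\ge t^{\gamma}\qquad\text{for all }t\ge N^C .$$

Stopping at $t=(N/\log N)^3$ thus gives an error $O((\log N)/N)$, while training to the end is inconsistent. The inconsistency holds for every random initialization with a fixed, everywhere positive density, since $\mathcal O$ then has positive probability. The simplest example is $H=2$, uniform inputs on $[-1,1]$, and $f(x)=1\{x>0\}$.

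We prove Theorem 1 in Section 4. The next result shows the role of the redundant unit.

**Theorem 2 (The model without redundancy).** *Assume (a) and (b), and train the model $g(x;\varphi)+A\,s(ux+\zeta)$ on the same target. If initially $\vartheta$ is close enough to $\vartheta_0$, $-\zeta/u$ is close enough to $x_0$, and $u$ is large enough, then*

$$\sup_{0\le t\le t'<\infty}\{E_{gen}(t')-E_{gen}(t)\}\to0\quad\text{in probability.}$$

*Proof.* Put $\bar x=-\zeta/u$. Consider the compact set where $\vartheta\in B$, $|\bar x-x_0|\le1$ and $1\le u\le\infty$, with $u=\infty$ meaning a threshold unit. On this set $E_{gen}$ is continuous. It vanishes only at $(\vartheta_0,x_0,\infty)$, because the jump at $x_0$ must be reproduced. So $E_{gen}\ge c>0$ wherever $\vartheta\in\partial B$, $|\bar x-x_0|=1$ or $u=1$.

The squared loss has an integrable envelope and is almost surely continuous at each parameter. The uniform law of large numbers gives

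$$d_N:=\sup|E_{emp}/N-\sigma^2-E_{gen}|\to0$$

on this set. While the trajectory remains in it, $E_{gen}(t')\le E_{gen}(t)+2d_N$ for $t\le t'$. If $E_{gen}(0)<c/2$ and $d_N<c/4$, it never leaves. ∎

The discontinuity of the target can be traded for a large slope.

**Corollary 1.** *Theorem 1 remains true, with other constants, if $1\{x>x_0\}$ in eq.(4) is replaced by $s(\lambda_N(x-x_0))$ with $\lambda_N/N\to\infty$. These targets are exactly realized by $H-1$ sigmoidal units.*

*Proof.* The squared $L^2(q)$ distance between the two targets is $O(1/\lambda_N)$. The Kullback–Leibler divergence between the two laws of the sample is therefore $O(N/\lambda_N)\to0$, and their total variation distance tends to zero. For a given sample, $\sqrt{E_{gen}}$ changes by $o(N^{-1/2})$. ∎

**Corollary 2.** *Let $f$ be any bounded target, for instance $f=0$. Let $q$ satisfy (a) at some point, and draw $\theta(0)$ independently of the data from an everywhere positive density. Then, for every large $N$, the expectation of $E_{gen}(t)$ tends to infinity as $t\to\infty$.*

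*Proof.* Take any auxiliary target (4) satisfying (b). The laws of the sample under the two targets are mutually absolutely continuous. So the event of Theorem 1(ii) has positive probability under $f$. On that event, if $\theta(0)\in\mathcal O$, the $L^2(q)$ norm of the network diverges. Apply Fatou's lemma. ∎

The responsible event in Corollary 2 may be extremely rare for large $N$. The force of Theorem 1 is that $p_0$ does not depend on $N$.

## 4 Dynamics of a redundant pair of units

Learning has two stages. First, units 1 and 2 sharpen together at the jump, with large output weights of opposite signs, until their width reaches the spacing of the data. Then, for a suitable pattern of noise, they fit the two data points next to the jump and withdraw from all the others. This requires an unbounded spike near the jump.

We may assume $a>0$, by changing the signs of $y$, $w_j$ and $\eta$. Below, $c$ and $C$ denote positive constants independent of $N$ and $t$.

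### 4.1 Equations of learning

Number the inputs outward from the jump, as $\dots<x_{-1}<x_0<x_1<\cdots$, and let $\varepsilon_i$ be the noise at $x_i$. Put

$$X=Nq_0(x-x_0),\qquad z_j=u_jx+\zeta_j,\qquad A=w_1+w_2,$$

$$D=w_1s(z_1)+w_2s(z_2)-A1\{x>x_0\},\qquad e_i=y_i-g(x_i;\varphi)-A1\{i>0\}.$$

We write $X_i,D_i$ for the values at $x_i$. Then $E_{emp}=\sum_i(e_i-D_i)^2$, and $e_i=\varepsilon_i+O(|\vartheta-\vartheta_0|)$ uniformly in $i$.

For the first stage, let

$$z=\frac{z_1+z_2}2=ux+\zeta,\qquad d=\frac{z_1-z_2}2=\delta x+\delta_0,\qquad W=\frac{w_1-w_2}2 .$$

Where $u,W>0$, we use the coordinates $(\vartheta,u,h,\xi)$, with $\xi=(\alpha,\beta,b)$, defined by

$$v=u(x-x_0),\qquad h=\frac a{2W},\qquad z=v+b,\qquad d=hp,\qquad p=\alpha+\beta v .$$

Note that $v=\mu X$, where $\mu=u/(Nq_0)$. We have

$$D=A\Big\{\frac{s(z+hp)+s(z-hp)}2-1\{v>0\}\Big\}+\frac{ap}2\int_{-1}^1s'(z+\tau hp)\,d\tau . \tag{5}$$

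On each side of $v=0$, this expression is smooth and even in $h$. For bounded $(A,\xi)$ and small $h$, it and its derivatives are $O(e^{-2|v|/3})$. At $(A,h)=(a,0)$ it equals $a\Phi$, where

$$\Phi(v;\xi)=s(z)-1\{v>0\}+p\,s'(z).$$

We monitor $P=u^2+\zeta^2$ and $Q=\delta^2+\delta_0^2-W^2$. The second quantity is modeled on the conserved matrix $AA^T-B^TB$ of linear networks in [2]. Each of $u,\zeta,\delta,\delta_0,W$ moves with velocity $-1/(2N)$ times the corresponding partial derivative of $E_{emp}$. Scaling $d$ up and $W$ down by the same factor changes only $h$. Therefore

$$\dot P=\frac2N\sum_i(e_i-D_i)(z\,\partial_bD)_i,\qquad \dot Q=\frac{2h^2}N\sum_i(e_i-D_i)(h^{-1}\partial_hD)_i. \tag{6}$$

At $(A,h)=(a,0)$, the last factors reduce to $a\chi_1$ and $a\chi_2$, where

$$\chi_1=z\{s'(z)+ps''(z)\},\qquad \chi_2=p^2s''(z)+\tfrac13p^3s'''(z).$$

### 4.2 A reduced problem

Consider idealized data $X_i=i$ with noise $a\kappa_i$, where $\kappa_{\pm1}=\pm\kappa$ and $\kappa_i=0$ otherwise. Define

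$$\Lambda_\mu(\xi)=\mu\sum_{i\ne0}\{\kappa_i-\Phi(\mu i;\xi)\}^2,\qquad R[\chi]=\mu\sum_{i\ne0}\{\kappa_i-\Phi(\mu i;\xi)\}\chi(\mu i).$$

For $\mu=0$, put $\Lambda_0=\int\Phi^2dv$ and $R[\chi]=-\int\Phi\chi\,dv$. Then $\Lambda_\mu$, its $\xi$-derivatives, $R[\chi_1]$ and $R[\chi_2]$ are continuous in $(\mu,\xi)$, including at $\mu=0$.

Let $\beta_\mu$ minimize the quadratic function $\Lambda_\mu(0,\beta,0)$, and put $\xi_\mu=(0,\beta_\mu,0)$. This point depends continuously on $\mu$.

**Lemma 1.** *There is $\kappa>0$ such that:*

1. *for every $\mu\ge0$, $\xi_\mu$ is a critical point of $\Lambda_\mu$ with positive definite Hessian;*
2. *for every $\mu\ge0$, $\beta_\mu>0$ and $R[\chi_1]>0$ at $\xi_\mu$;*
3. *$R[\chi_2]<\frac13\beta_0^2R[\chi_1]$ at $\mu=0$, $\xi=\xi_0$;*
4. *$\Lambda_\mu(\xi_\mu)/\mu\to0$ as $\mu\to\infty$.*

*Proof.* Write $\beta=\beta_\mu$ and $T=2s-1=\tanh(v/2)$, so that $s''=-Ts'$ and $s'''=\frac12(3T^2-1)s'$. Put

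$$\langle k\rangle=\mu\sum_{i\ge1}k(\mu i)s'(\mu i)^2,\qquad \psi(\mu i)=\frac1{s(\mu i)}+\frac{\kappa_i}{s'(\mu i)} .$$

For $\mu=0$, put $\langle k\rangle=\int_0^\infty ks'^2dv$ and $\psi=1/s$.

At $\xi_\mu$, the function $\Phi$ is odd. So $R$ vanishes on even functions, and $R[s'k]=2\langle(\psi-\beta v)k\rangle$ for odd $k$. The definition of $\beta$ gives $\langle(\psi-\beta v)v\rangle=0$, hence $\beta>0$. The function $\psi-\beta v$ is strictly decreasing and changes sign at some $v_*$. Subtracting $k(v_*)$ from $k$, we obtain Chebyshev's inequality

$$\langle(\psi-\beta v)\,v\,k\rangle<0\qquad\text{for strictly increasing }k. \tag{7}$$

In particular $R[\chi_1]=-2\beta\langle(\psi-\beta v)v^2T\rangle>0$, which proves assertion 2.

*Assertion 3.* Use $(s'^n)''=n^2s'^n-(4n^2+2n)s'^{n+1}$ and the logistic moments $\int_0^\infty v^2s'=\pi^2/6$, $\int_0^\infty v^4s'=7\pi^4/30$. At $\mu=0$, integration by parts gives

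$$I:=\langle v^2\rangle=\frac{\pi^2-6}{36},\qquad \langle v^4\rangle=\frac{7\pi^4}{180}-\frac{\pi^2}3,\qquad \langle vT\rangle=\frac1{24},\qquad \langle v^2T^2\rangle=\frac{\pi^2}{180},$$

and $\beta_0=(\log2-\frac12)/(2I)=0.898\ldots$. It also gives

$$\tfrac12R[v^2s'']=I(1-\beta_0/2)=0.0592\ldots,$$

$$\tfrac12R[v^3s''']=I(6\beta_0-\tfrac92)-\tfrac15\beta_0(18I-\langle v^4\rangle)=-0.162\ldots.$$

Hence

$$\frac{R[\chi_2]}{\beta_0^2R[\chi_1]}=\frac1{\beta_0}+\frac{R[v^3s''']}{3R[v^2s'']}=0.19\ldots<\frac13 .$$

*Assertion 1.* By parity, $\xi_\mu$ is critical, and the $\beta$ direction splits off from the Hessian with a positive coefficient. Put $\alpha'=\alpha+b$ and $G=\langle(\psi-\beta v)T\rangle$. Half of the second-order Taylor term in $(\alpha,b)$ is

$$\langle(\alpha'-b\beta vT)^2\rangle+(2\alpha'b-b^2)G-\tfrac32\beta b^2\langle(\psi-\beta v)vT^2\rangle . \tag{8}$$

By (7), applied to $-T/v$ and $T^2$, we have $G>0$, and the last term of (8), with its sign, is positive for $b\neq0$. So (8) is positive if $b=0\ne\alpha'$, or if $b=1$ and $\alpha'\ge\frac12$.

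There remains the case $b=1$, $\alpha'<\frac12$. Let $\lambda=T(\mu)/\mu$, with $\lambda=\frac12$ at $\mu=0$. We claim that, for large $\kappa$,

$$\lambda\langle v^2\rangle\le2\langle vT\rangle,\qquad \beta\langle v^2T^2\rangle>\langle vT\rangle . \tag{9}$$

Since $\langle\psi T\rangle\le\lambda\langle\psi v\rangle=\lambda\beta\langle v^2\rangle$, the first inequality gives $G\le\beta\langle vT\rangle$. Then (8) is at least $\beta^2\langle v^2T^2\rangle-\beta\langle vT\rangle$, which is positive by the second.

To prove the first inequality for $\mu\ge1$, note that

$$v(2T-\lambda v)\ge\mu T(\mu)\,i(2-i)\quad\text{at }v=\mu i,\qquad s'(\mu i)\le2e^{1-i}s'(\mu).$$

It follows because $4\sum_{i\ge3}i(i-2)e^{2-2i}<1$.

For $0<\mu\le1$, we may replace $\lambda$ by $\frac12$. The function $s'^2v(2T-v/2)$ is nonnegative on $(0,3.6]$, at least $0.0046$ on $[1,2]$, and at least $-e^{-3.6-v}$ beyond $3.6$. There are at least $1/(2\mu)$ lattice points in $[1,2]$. Thus

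$$\langle v(2T-v/2)\rangle\ge0.0023-e^{-7.2}\mu/(1-e^{-\mu})>0 .$$

The case $\mu=0$ follows by continuity.

The second inequality holds at $\mu=0$, since $\beta_0\pi^2/180>0.049>1/24$. By continuity, it holds for $\kappa=0$ on some interval $[0,\mu_1]$. It then holds there for every $\kappa\ge0$, because $\beta$ is nondecreasing in $\kappa$. For $\mu\ge\mu_1$,

$$\frac{\beta\langle v^2T^2\rangle}{\langle vT\rangle}\ge\beta\mu T(\mu)\ge\frac{\kappa T(\mu)s'(\mu)}{\sum_{i\ge1} i^2s'(\mu i)^2}\ge\frac{\kappa T(\mu_1)}{\sum_{i\ge1} i^2s'(\mu_1i)} .$$

Fix $\kappa$ so that the last expression exceeds 1.

*Assertion 4.* Compare $\beta_\mu$ with the value of $\beta$ for which $\Phi(\mu)=\kappa$. For that value, $\Phi(\mu i)=O(ie^{-(i-1)\mu})$ for $i\ge2$. ∎

We fix this $\kappa$, and put $K=a\kappa$ and $\mathcal E_*=\min\{1,(K/50)^2\}$.

### 4.3 The training data

Let $E_1(\vartheta)=\sum_{|i|\ge2}e_i^2$, and let $\hat\vartheta$ minimize it on $B$. Put $M=E_1-E_1(\hat\vartheta)$. The empirical error, shifted by a constant, is

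$$\mathcal E:=E_{emp}-E_1(\hat\vartheta)=M+\sum_{i=\pm1}(D_i-e_i)^2+\sum_{|i|\ge2}(D_i^2-2e_iD_i). \tag{10}$$

Put $c_0=q_0/(2\sup q)$. For a tolerance $0<\rho\le\min\{1/100,K/8\}$, a slack $m\ge0$, and an integer $n_0\ge2$, consider the following conditions.

- **(D0)** $cNI\le\nabla^2E_1\le CNI$ on $B$, and $|\hat\vartheta-\vartheta_0|\le N^{-1/3}$.
- **(D1)** There are at least $\rho'N$ inputs on each side, $|X_i-i|\le\rho|i|+m$ for $|i|\le\rho'N$, and $|X_i|\ge c_0|i|-m$ for all $i$.
- **(D2)** $\big|\sum_{j=1}^i\varepsilon_{\pm j}\mp K\big|\le\rho i+m$ for all $i\ge1$.
- **(D3)** $\pm\varepsilon_{\pm i}\le-\rho/10$ for $2\le i\le n_0$.

**Lemma 2.** *For each $\rho$ there is $\rho'>0$ with the following properties. If $m\to\infty$ and $m^2=o(N)$, then (D0)–(D2) hold with probability tending to one. If $m=0$ and $n_0$ is fixed, then (D0)–(D3) hold with probability bounded away from zero for large $N$. Moreover, $\sqrt N(\hat\vartheta-\vartheta_0)$ is bounded in probability.*

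*Proof.* The Hessian of $N^{-1}\sum_ie_i^2$ converges uniformly on $B$ to a positive definite limit, and the gradient of $\sum_ie_i^2$ at $\vartheta_0$ is $O_p(\sqrt N)$. Deleting two terms changes the derivatives of the sum by $O_p(\log N)$. This gives (D0) with probability tending to one, and the last assertion.

Let $N_+$ be the number of inputs to the right of $x_0$, and $p_+=\int_{x_0}^\infty q$. We use the representation of uniform order statistics

$$\int_{x_0}^{x_i}q=p_+\,\Pi_i/\Pi_{N_++1},$$

where $\Pi_i$ are the partial sums of an infinite sequence of standard exponential variables, independent of $N_+$. The noises are the initial terms of an independent Gaussian sequence. The left side is represented by two further independent sequences.

We have $Np_+/\Pi_{N_++1}\to1$ in probability. By (a), for small $\rho'$, condition (D1) follows outside an event of probability $o(1)$ if $|\Pi_i-i|\le(\rho i+m)/4$ for all $i$ on both sides. The remaining requirements concern only the four infinite sequences. If $m\to\infty$, their probability tends to one by the strong law of large numbers.

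For $m=0$, let $Z_i$ be $\Pi_i-i$ or $\sum_{j\le i}\varepsilon_j-K$. By the strong law there is $m_*$ such that, for each $n\ge1$,

$$|Z_{n+j}-Z_n|\le\rho j/8+m_*\qquad(j\ge1)$$

has probability at least $\frac12$. Fix $n\ge\max\{n_0,8m_*/\rho\}$. Independently of this event, and with positive probability, the first $n$ steps satisfy $|Z_i|\le\rho i/8$, together with (D3) in the case of the noise. Then $|Z_i|\le\rho i/4$ for all $i$. The same argument applies on the left, and the four sequences are independent. ∎

### 4.4 The decrease of the generalization error

By Lemma 1, fix $U\ge2$ with $a^2\Lambda_U(\xi_U)/U<\mathcal E_*/4$. By compactness, there are $r\in(0,\frac12)$ and $\mu_0\in(0,U)$ such that, for $0\le\mu\le U$ and $|\xi-\xi_\mu|\le r$,

$$\nabla^2\Lambda_\mu\ge cI,\quad \beta\ge c,\quad R[\chi_1]\ge c,\qquad R[\chi_2]\le0.4\,\beta^2R[\chi_1]\ \ \text{if }\mu\le\mu_0, \tag{11}$$

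$$\{r^2+a^2\Lambda_U(\xi)\}/U<\mathcal E_*/2\quad\text{if }\mu=U. \tag{12}$$

We take either $m=0$, or $m\ge1$ with $m^2=o(N)$. Put $U_0=U$, and $U_m=\rho/m^2$ for $m\ge1$. For a large constant $\underline u$ and a small constant $\bar h$, define the tube

$$\mathcal V=\{u\ge \underline u,\ \ \mu\le U_m,\ \ 0<h\le \bar h,\ \ \vartheta\in B,\ \ J\le r^2\},\qquad J=|\xi-\xi_\mu|^2+\mu M .$$

**Lemma 3.** *Let $\iota>0$. If $\rho$ and $\bar h$ are small enough, and then $\underline u$ and $N$ are large enough, conditions (D0)–(D2) imply on $\mathcal V$ that*

$$|\mu\mathcal E-\mu M-a^2\Lambda_\mu|\le\iota,\qquad |\mu\nabla_\xi\mathcal E-a^2\nabla\Lambda_\mu|\le\iota,\qquad |\nabla_\vartheta\mathcal E-\nabla M|\le C/\mu,$$

$$\Big|\frac{u\dot P}{2q_0}-a^2R[\chi_1]\Big|\le\iota,\qquad \Big|\frac{u\dot Q}{2q_0h^2}-a^2R[\chi_2]\Big|\le\iota .$$

*The constant $C$ does not depend on $\iota,\rho,\bar h,\underline u$.*

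*Proof.* Let $\chi$ be $C^1$ on each side of zero, with $|\chi|+|\chi'|\le Ce^{-|v|/2}$. Since $\mu m\le\rho$, (D1) gives

$$|\chi(\mu X_i)-\chi(\mu i)|\le C\rho(1+\mu|i|)e^{-c_0\mu|i|/2}\qquad(|i|\le\rho'N).$$

For the other indices, both values are $O(e^{-c_0\mu|i|/2})$. Hence

$$\Big|\mu\sum_i\chi(\mu X_i)-\mu\sum_{i\in\mathbb Z\setminus\{0\}}\chi(\mu i)\Big|\le C\rho+Ce^{-c\rho'u}. \tag{13}$$

By (D1) and (D2), $Z(X)=\sum_{0<X_i\le X}(\varepsilon_i-a\kappa_i)$ satisfies $|Z(X)|\le C(\rho X+m)$. Therefore

$$\Big|\mu\sum_{i>0}(\varepsilon_i-a\kappa_i)\chi(\mu X_i)\Big|=\mu^2\Big|\int_0^\infty Z(X)\chi'(\mu X)\,dX\Big|\le C\rho, \tag{14}$$

and likewise for $i<0$.

By (D0) and $\mu M\le r^2$, we have $|\vartheta-\vartheta_0|\le N^{-1/3}+Cu^{-1/2}$. In sums weighted by $\mu$, replacing $e_i$ by $\varepsilon_i$ and $(A,h)$ by $(a,0)$ costs $O(h+|\vartheta-\vartheta_0|)$. Thus (13) and (14) make

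$$\mu\sum_i(e_i-D_i)\chi(\mu X_i)-aR[\chi]$$

as small as we wish. This gives the estimate of $\nabla_\xi\mathcal E$ and, by eq.(6), those of $\dot P$ and $\dot Q$.

For the other two, write $\mathcal E-M=e_1^2+e_{-1}^2+\sum_i(D_i^2-2e_iD_i)$. Since $\mu m^2\le\rho$, we have $\mu e_{\pm1}^2=\mu K^2+O(\rho+|\vartheta-\vartheta_0|)$, and (13), (14) give the first estimate. The $\vartheta$-gradient of the same expression is bounded by a constant times

$$|e_1|+|e_{-1}|+\sum_i|D_i|+\Big|\sum_i(D_i-e_i)\partial_AD_i\Big|=O(1/\mu).\qquad∎$$

**Lemma 4.** *One can choose $\rho,\bar h,\underline u$ and a nonempty bounded open set $\mathcal O$, independent of $N$ and $m$, with the following property. Under (D0)–(D2) and for large $N$, every trajectory from $\mathcal O$ stays in $\mathcal V$ until $\mu=U_m$, and $u\asymp(1+t)^{1/3}$ until then. The numbers $\iota,\rho,\bar h,1/\underline u$ can be taken arbitrarily small.*

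*Proof.* We choose small constants in this order: $r_1$ and $\tau$; then $\iota$; then $\rho$ and $\bar h$; then $h_0$; then $1/\underline u$; then $r_2$. Within this proof, $c$ and $C$ do not depend on them. Let

$$\mathcal O=\{2\underline u<u<3\underline u,\ \ h_0/2<h<h_0,\ \ |\xi-\xi_0|<r_1/2,\ \ |\vartheta-\vartheta_0|<r_2\}.$$

On $\mathcal O$ we have $\mu\to0$ and $\mu M\le C\underline u(r_2+N^{-1/3})^2$. So $J\le r_1^2$ initially. In $\mathcal V$, the point $\vartheta$ is interior to $B$. We exclude the three other unwanted exits from $\mathcal V$.

*The boundary $u=\underline u$.* In $\mathcal V$ we have $P=(1+x_0^2)u^2(1+O(1/u))$. Lemma 3 and (11) give $\dot P\asymp1/u$. So $P$ increases, $u$ cannot fall to $\underline u$, and $u^3\asymp \underline u^3+t$.

*The boundary $h=\bar h$.* Put

$$\Omega=\frac QP=h^2\beta^2(1+O(1/u))-\frac{a^2}{4h^2P},\qquad \Omega_0=2h_0^2\max\beta^2,$$

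where the maximum is over the set in (11). Initially $\Omega\le\Omega_0$. If $\Omega\ge\Omega_0$, then $h\ge h_0$. Whenever $h\ge h_0$, we have $0.9\le\Omega/(h\beta)^2\le1.1$, because $\underline u$ is large.

Lemma 3 and (11) give $\dot Q\le Ch^2\beta^2\dot P$, and $\dot Q\le\frac12h^2\beta^2\dot P$ if $\mu\le\mu_0$. Since $\dot\Omega=(\dot Q-\Omega\dot P)/P$, at times when $\Omega\ge\Omega_0$ we obtain

$$\dot\Omega<0\ \ \text{if }\mu\le\mu_0,\qquad \dot\Omega\le C\Omega\dot P/P\ \ \text{in all cases.}$$

After $\mu$ first reaches $\mu_0$, $P$ grows by a factor of at most $2(U/\mu_0)^2$. Thus $\Omega\le C\Omega_0$ throughout, and $h\le Ch_0<\bar h$.

*The boundary $J=r^2$.* Suppose $J(t_0)\le r_1^2$, and follow the trajectory in $\mathcal V$ while $P\le(1+2\tau)P(t_0)$. During this time $\mu/\mu(t_0)=1+O(\tau)$. By (11), the quantity

$$V=\mu M+a^2\{\Lambda_\mu(\xi)-\Lambda_\mu(\xi_\mu)\}$$

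satisfies $cJ\le V\le CJ$. Now $\mathcal E$ decreases, $\mu\mathcal E$ is bounded on $\mathcal V$, and $\Lambda_\mu(\xi_\mu)$ is uniformly continuous on $[0,U]$. Lemma 3 therefore gives

$$V(t)\le Cr_1^2+2\iota+o_\tau(1),$$

where $o_\tau(1)\to0$ as $\tau\to0$. So $J<r^2$ during this time.

While $P/P(t_0)$ passes from $1+\tau$ to $1+2\tau$, the trajectory covers a length of at least $c\tau u$, and $\mathcal E$ falls by at most $C/\mu$. The decrease per unit length is $|\nabla E_{emp}|$. Hence at some time $t_1$ of this passage,

$$|\nabla E_{emp}|\le C/(\tau u\mu).$$

The derivatives of $\theta$ with respect to $\vartheta,\alpha,b$ are bounded, and $|\partial\theta/\partial\beta|\le Chu$. By Lemma 3, (11) and (D0), at time $t_1$,

$$|\xi-\xi_\mu|\le C\iota+C(\bar h+1/\underline u)/\tau,\qquad \mu M\le C\mu|\nabla M|^2/N\le C/u .$$

Thus $J(t_1)\le r_1^2$, and we restart the argument at $t_1$. Each restart multiplies $P$ by at least $1+\tau$, so finitely many bring us to $\mu=U_m$. ∎

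On $\mathcal V$ we have $\int D^2q\,dx\le C/u$ and $|\vartheta-\hat\vartheta|^2\le CM/N\le C/u$. Therefore

$$E_{gen}\le C/u+C|\hat\vartheta-\vartheta_0|^2 . \tag{15}$$

### 4.5 The divergence of the generalization error

Assume (D0)–(D3) with $m=0$. We no longer use the approximation of small $h$. Regard $z_1,z_2$ as affine functions of $X$, and write

$$w=-w_2,\qquad s_j=s(z_j),\qquad s_j'=s_j(1-s_j),\qquad S=w(s_1-s_2).$$

Then $D=S+A(s_1-1\{X>0\})$. Define the closed set

$$\mathcal K=\{\vartheta\in B,\ \ M\le1,\ \ w\ge0,\ \ \pm D_{\pm1}\ge K/2,\ \ \pm z_2(X_{\pm2})\ge3\}.$$

**Lemma 5.** *If $n_0$ is a large enough constant and $N$ is large, then $\mathcal K\cap\{\mathcal E<\mathcal E_*\}$ is forward invariant under eq.(2). On this set,*

$$0<\mathcal E\le C(N+w)\,|\nabla E_{emp}|, \tag{16}$$

$$E_{gen}\ge(c\,\mathcal E^{-1/2}-C)/N. \tag{17}$$

*Proof.* The hypotheses are preserved by the reflection $z_j(X)\mapsto-z_j(-X)$, $D(X)\mapsto-D(-X)$, $X_i\mapsto -X_{-i}$, $e_i\mapsto-e_{-i}$. We state one-sided estimates for $X>0$ and use their mirror images freely.

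*Step 1: the shape of $D$ on $\mathcal K$.* We have $\pm S(X_{\pm1})\ge K/2$. So $w>0$, and $\Delta=z_1-z_2$ has a positive slope $\omega$ and a zero $X_*\in(X_{-1},X_1)$. The slope $\nu$ of $z_2$ is at least $6/4.04>1$. Put $\bar\omega=\min\{\omega,1\}$.

For $X\ge X_1$,

$$\frac D{1-s_2}=w-(w+A)\frac{1-s_1}{1-s_2}$$

is increasing, because $z_1$ is larger and steeper than $z_2$. Hence

$$D\ge\tfrac K2(1-s_2),\qquad D\le S=D+A(1-s_1)\le CD\qquad(X\ge X_1). \tag{18}$$

Next use $S=ws_1(1-s_2)(1-e^{-\Delta})$. For $X\ge X_2$ we have $s_1\ge s_2>\frac12$ and

$$1-s_2(X)\le2e^{-(X-X_2)}(1-s_2(X_2)).$$

The factor $1-e^{-\Delta}$ is concave, positive at $X_1$, and at least $c\bar\omega$ for $X\ge X_2$. It follows that

$$c\,w\bar\omega s_2'(X)\le S(X)\le CXe^{-X}S(X_2)\qquad(X\ge X_2). \tag{19}$$

We also have

$$w\bar\omega\,s_2'(X_{\pm1})\ge c. \tag{20}$$

Indeed, if $\omega\le1$, then at $X_1$,

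$$K/2\le S=ws_2(1-s_1)(e^\Delta-1)\le ws_2'(e^{3\omega}-1)\le20\,w\omega s_2' .$$

If $\omega>1$, use $w(1-s_2(X_1))\ge S(X_1)\ge K/2$ and $ws_2(X_1)\ge ws_2(X_{-1})\ge K/2$. One of $s_2$ and $1-s_2$ is at least $\frac12$, so $ws_2'(X_1)\ge K/4$.

*Step 2: invariance.* Call a function $k$ a *tail* if

$$0\le k(X)\le C_0e^{-X/2}k(X_2)\qquad(X\ge X_2).$$

Here $C_0$ is a sufficiently large constant depending only on $a$ and $K$. By (18) and (19), $D$ is a tail.

On $\mathcal K$ we have $|\vartheta-\vartheta_0|\le2N^{-1/3}$. So, for large $N$, (D2) and (D3) give $|e_1-K|\le K/4$, $e_i\le-\rho/20$ for $2\le i\le n_0$, and $|e_i|\le3\rho i$ for $i\ge2$. Choose $n_0$ with $3C_0\sum_{i>n_0}ie^{-c_0i/2}\le1/40$. Then every tail satisfies

$$-\sum_{i\ge2}e_ik(X_i)\ge\frac\rho{40}k(X_2). \tag{21}$$

Put $\Gamma=|D_2|+|D_{-2}|$. From (10) and (21),

$$\mathcal E\ge M+\sum_{i=\pm1}(D_i-e_i)^2+D_2^2+D_{-2}^2+\frac\rho{20}\Gamma>0. \tag{22}$$

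At a boundary point of $\mathcal K$, one of three things happens. Either $M=1$; or $|D_{i}|=K/2$ for some $i=\pm1$, so that $|D_{i}-e_{i}|\ge K/4$; or $|z_2(X_{i})|=3$ for some $i=\pm2$, so that $|D_{i}|\ge K/50$ by (18). In each case $\mathcal E\ge\mathcal E_*$. Since $\mathcal E$ decreases, the invariance follows.

From now on $\mathcal E<\mathcal E_*\le1$, and constants may depend on the fixed number $\rho$. By (10), (22) and the decay of $D$,

$$\mathcal E\le M+\sum_{i=\pm1}|D_i-e_i|+C\Gamma. \tag{23}$$

*Step 3: proof of (16).* We bound the terms of (23) by three variations of the parameter.

Let $\ell_j$ be the affine function with

$$\ell_j(X_1)=\frac1{s_j(X_1)},\qquad \ell_j(X_{-1})=-\frac1{1-s_j(X_{-1})} .$$

Keep $\vartheta$ fixed, and vary $(w,z_1,z_2)$ with velocity $\big(w,\ \frac w{w+A}\ell_1,\ \ell_2\big)$. The velocity of $D$ is

$$S+ws_1'\ell_1-ws_2'\ell_2=-k_1-k_2,$$

where

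$$k_1=S\{(s_1+s_2-1)\ell_2-1\},\qquad k_2=ws_1'(\ell_2-\ell_1).$$

By the definition of $\ell_j$, this velocity vanishes at $X_{\pm1}$.

Put $L=\ell_2(X_1)-\ell_2(X_{-1})\ge2$. For $X\ge X_2$ we have $1+0.48L\le\ell_2\le CLX$ and $s_1+s_2-1\ge0.9$. The braces in $k_1$ thus lie between $L/3$ and $CLX$. By (19), $k_1$ is a tail, and $k_1(X_2)\ge LD_2/3$.

The affine function $\ell_2-\ell_1$ is negative at $X_{-1}$ and positive at $X_1$. Also $s_1'(X)\le4e^{-(X-X_2)}s_1'(X_2)$ for $X\ge X_2$. So $k_2$ is a tail too.

By (21) and the sign of $D_i$, this variation decreases $E_{emp}$ at a rate of at least $cL\Gamma$. Its Euclidean norm in the original parameter $\theta$ is at most $C(w+NL)$. Therefore

$$\Gamma\le C(N+w)|\nabla E_{emp}|.$$

Second, vary only $z_2$, with velocity $-\bar\omega(X-X_{-1})$. This variation has norm $O(N)$, and the velocity of $D$ is $w\bar\omega s_2'(X)\,(X-X_{-1})$. It vanishes at $X_{-1}$ and is at least $c$ at $X_1$, by (20). By (18) and (19), the points with $|i|\ge2$ contribute $O(\Gamma)$ to the derivative of $E_{emp}$. Together with the mirror image, this gives

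$$|D_{\pm1}-e_{\pm1}|\le CN|\nabla E_{emp}|+C\Gamma.$$

Third, vary $\vartheta$ with $w,z_1,z_2$ fixed. The derivatives $\nabla_\vartheta e_i$ are bounded, and $|\partial_AD_i|\le\min\{1,C|D_i|\}$ by (18). Differentiating (10) and using the convexity of $M$, we obtain

$$M\le C|\nabla M|\le C\Big(|\nabla E_{emp}|+\sum_{i=\pm1}|D_i-e_i|+\Gamma\Big).$$

These three bounds and (23) prove (16).

*Step 4: proof of (17).* By (22) and (18),

$$\mathcal E\ge c\big(e^{-z_2(X_2)}+e^{z_2(X_{-2})}\big)\ge ce^{-2.02\nu}.$$

At one of $X_{\pm1}$ we have $|z_2|\ge0.99\nu$. So (20) gives $w\bar\omega\ge ce^{0.99\nu}$.

The interval $\{|z_2|\le1\}$ has length $2/\nu$ and lies in $[X_{-2},X_2]$. On at least half of it, $|X-X_*|\ge1/(2\nu)$, and hence $|s_1-s_2|\ge c\bar\omega/\nu$. Therefore

$$\int_{X_{-2}}^{X_2}S^2dX\ge c\,w^2\bar\omega^2\nu^{-3}\ge c\,e^{1.01\nu}\ge c\,\mathcal E^{-1/2}.$$

On $[X_{-2},X_2]$ we have $f(x;\theta)-f(x)=S+O(1)$ and $q\,dx\ge dX/(2N)$. This proves (17). ∎

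### 4.6 Proof of Theorem 1

Take $\mathcal O$ from Lemma 4.

(i) Let $m\to\infty$ so slowly that $m^2=o(N)$ and $t_N=o((N/m^2)^3)$. By Lemma 2, with probability tending to one, (D0)–(D2) hold and $|\hat\vartheta-\vartheta_0|^2\le m^2/N$. By Lemma 4, the trajectory stays in $\mathcal V$ for a time of order $(N/m^2)^3$, which exceeds $t_N$. In $\mathcal V$ we have $m^2/N\le C/u$. Now (15) gives the claim.

(ii) Take $m=0$, and $n_0$ as in Lemma 5. By Lemma 2, there are $p_0>0$ and $C$ such that (D0)–(D3) and $|\hat\vartheta-\vartheta_0|^2\le C/N$ hold with probability at least $p_0$. On this event the trajectory reaches $\mu=U$ within $\mathcal V$, at a time $t_*\asymp N^3$. By (15), $E_{gen}(t_*)\le C/N$.

Take $\iota,\rho,\bar h,1/\underline u$ small enough in Lemma 4. At time $t_*$, Lemma 3 and (12) give $\mathcal E<\mathcal E_*$, and $M\le r^2/U<1$. Inequality (12) also gives $|a\Phi(\pm U;\xi)\mp K|\le K/50$, so that $\pm D_{\pm1}>K/2$. Finally, $w=W-A/2>0$, and

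$$z_2(X_{\pm2})=\pm2U+b+O(\rho+\bar h),\qquad |b|<\tfrac12 .$$

Thus Lemma 5 applies for all $t\ge t_*$.

We conclude by an arc length argument in the manner of Łojasiewicz. Let $Y(t)$ be $N^2$ plus the length of the trajectory on $[t_*,t]$. Since $\mathcal E(0)\le CN$, eq.(3) gives $w(t_*)\le CN^{3/2}$. Hence (16) implies

$$Y|\nabla E_{emp}|\ge c_1\mathcal E$$

for a constant $c_1>0$. We have $\dot{\mathcal E}=-|\nabla E_{emp}|\dot Y$ and $\dot Y=|\nabla E_{emp}|/N$. Integrating, and using that $\mathcal E$ decreases, we get

$$\mathcal E(t)\le\big(N^2/Y(t)\big)^{c_1},\qquad Y(t)^2\ge2c_1(t-t_*)\mathcal E(t)/N .$$

Eliminating $Y$ gives $\mathcal E^{1+2/c_1}\le CN^5/(t-t_*)$. Put $\gamma=c_1/(4c_1+8)$. By (17),

$$E_{gen}(t)\ge\frac1N\Big\{c\Big(\frac t{N^5}\Big)^{2\gamma}-C\Big\}\qquad(t\ge2t_*).$$

For a large enough constant $C'$, the right-hand side exceeds $t^\gamma$ whenever $t\ge N^{C'}$. ∎

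## 5 Conclusion

We proved that a large sample does not by itself protect a small perceptron from overtraining. With one redundant unit, batch learning can reach an error of order $1/N$ and then drive it to infinity, with a probability that does not vanish as $N$ grows. The training error gives almost no warning: after time $t_*$, the mean squared training error decreases by less than $1/N$ in total. The damage is confined to an interval of width $O(1/N)$ around the jump, so a bound on the output would also remove it.

The result concerns continuous-time learning with one input. The set $\mathcal O$ consists of steep units with large opposite weights, and we have not estimated $p_0$, which the proof makes very small. Corollary 1 covers exactly realizable targets only when their slope grows with $N$. Whether the probability of divergence can stay positive for one fixed target with finite slopes remains open.
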